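# Hardness of L-Budget Clustering Below Factor 3, on the Line and with Resource Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

L-budget clustering asks for center curves with at most $L$ vertices in total that minimize the largest Fréchet distance from an input curve to its nearest center. Buchin et al. (SWAT 2024) gave a $(3+\varepsilon)$-approximation for planar curves and stated that a budget of $(1+\varepsilon)L$ allows the factor $2+\varepsilon$. We show that, unless P = NP, no polynomial-time algorithm achieves any factor $\alpha<3$, even if the curves are one-dimensional and the budget may be exceeded by an arbitrary constant factor. Unless NP has subexponential-time algorithms, even $L^{1+\kappa/\log\log L}$ vertices do not suffice, for some $\kappa>0$. These bounds hold for the continuous and the discrete Fréchet distance. They hold for input curves of complexity at most $L$, where $L^2$ vertices suffice for the factor 2. With unrestricted input complexity, they also hold for the $(1,\ell)$-center problem on the line.

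**Keywords and phrases** clustering, polygonal curves, time series, Fréchet distance, resource augmentation, hardness of approximation

## 1 Introduction

A clustering of curves is a useful summary only if its centers are short. Its quality therefore has two measures: the radius of the clusters and the number of vertices spent on the centers. It is natural to hope that some extra vertices buy a better approximation of the radius. We study how many are needed.

Driemel, Krivošija and Sohler [8] introduced $(k,\ell)$-center clustering, which allows $k$ centers with $\ell$ vertices each. For curves on the line and constant $k$ and $\ell$, they gave a $(1+\varepsilon)$-approximation. For arbitrary $k$ and $\ell$, Buchin et al. [5] gave a 3-approximation for the continuous Fréchet distance in the plane and for the discrete Fréchet distance in any dimension. They also proved NP-hardness of approximation for $k=1$. In the plane, their bounds are $2.25-\varepsilon$ (continuous) and $2.598$ (discrete). On the line, they are $1.5-\varepsilon$ and $2-\varepsilon$. A later note by Buchin, Conradi, Deryckere, Hagedoorn and Rehs [4] announces a tight lower bound for $(k,\ell)$-center. We had access only to the beginning of that note, and we claim no priority for the constant 3 for $(k,\ell)$-center without extra vertices.

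Buchin, Buchin, Gudmundsson, Plätz, Thiel and Wong [3] replaced $k$ and $\ell$ by a single budget. In *L-budget clustering*, any number of centers may be used, as long as they have at most $L$ vertices in total. They gave a static $(3+\varepsilon)$-approximation for planar curves. For streams of curves of complexity at most $L$, they state an $(8+\varepsilon)$-approximation with budget $(1+\varepsilon)L$, and they remark that the technique of McCutchen and Khuller [13] lowers this factor to $2+\varepsilon$.

The analogous problem in finite metric spaces is weighted $k$-center. There the factor 3 of Hochbaum and Shmoys [11] is optimal unless P = NP [7]. However, the candidate centers are listed explicitly, so greedy set cover attains the optimal radius for $n$ points with $1+\ln n$ times the budget.

We show that for curves the factor 3 withstands far more resource augmentation, already on the line. Under standard complexity assumptions, it cannot be improved even with an almost polynomial augmentation. Table 1 gives the precise bounds. In particular, the static algorithm of [3] has the best possible factor, and the factor $2+\varepsilon$ stated there cannot be achieved in polynomial time, unless P = NP.

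**Table 1** Number of vertices needed to approximate the optimal L-budget radius within a constant $\alpha$ in polynomial time. The input curves lie on the line or in the plane and have complexity at most $L$. The distance is the continuous Fréchet distance. The constants $C\ge1$ and $\delta\in(0,1)$ are arbitrary.

| Factor | Vertices | Status | Source |
|---|---|---|---|
| $\alpha>3$ | $L$ | sufficient | [3] |
| $\alpha<3$ | $CL$ | insufficient unless P = NP | Thm. 8 |
| $\alpha<3$ | $L\cdot2^{(\log L)^{1-\delta}}$ | insufficient unless NP ⊆ QP | Thm. 8 |
| $\alpha<3$ | $L^{1+\kappa/\log\log L}$ for some $\kappa>0$ | insufficient unless NP ⊆ SUBEXP | Thm. 8 |
| $\alpha=2$ | $L^2$ | sufficient | [10], Rem. 10 |
| $\alpha<2$ | $L^C$ | insufficient unless P = NP | Prop. 11 |

Our proof borrows three ideas. The first is to use oscillations of amplitudes 1, 2 and 3 for optional, offered and required features, as in [5]. The second is to let oscillations of different amplitudes absorb a misalignment on the line, as Buchin, Ophelders and Speckmann [6] do. The third is to amplify a gap by substituting an instance into itself, as Jiang and Li [12] do for common supersequences. The new part is a nested covering problem whose gap multiplies under substitution, together with an encoding on the line. This encoding preserves the gap between the radii 1 and 3 at every nesting depth and loses only a factor 3 in the budget.

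**Overview.** In Section 2, we define shift covers and amplify their hardness. In Section 3, we turn them into one-dimensional curves. Section 4 contains the lower bounds for static clustering, and Section 5 their consequence for dynamic clustering.

## 2 Shift covers

We start from maximum cut. We write $\mathrm{mc}(G)$ for the largest number of edges in a cut of $G$, and $[h]$ for $\{1,\dots,h\}$. Logarithms are binary.

▶ **Lemma 1** (By Berman and Karpinski [2]). *There is a constant $\eta>0$ for which the following is NP-hard. Given a graph $G=(V,E)$ with $N$ vertices and maximum degree at most 3, and an integer $0\le t\le|E|$, distinguish $\mathrm{mc}(G)\ge t$ from $\mathrm{mc}(G)\le t-\eta N$.*

Fix such a graph. We create two *columns* $(u,v)$ and $(v,u)$ for every edge $uv$, and one *padding column*. We identify the columns with $[\sigma]$, where $\sigma=2|E|+1\le3N+1$. A *cell* is an element $(i,a)$ of $X=\mathbb Z\times[\sigma]$, with row $i$ and column $a$.

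Let $h=6N$. The *pattern* $P_v\subseteq[h]\times[\sigma]$ of a vertex $v$ consists of

- the rows $1,\dots,h$ of the padding column, and
- for every edge $uv$, row 1 of column $(v,u)$ and row 2 of column $(u,v)$.

A set $Q\subseteq X$ *covers* $v$ if there is a *shift* $\theta\in\mathbb Z$ such that $(i+\theta,a)\in Q$ for all $(i,a)\in P_v$. We call the shifts 0 and 1 *small*. The cost of covering is governed by
$$\lambda=6N+4|E|-\mathrm{mc}(G).$$
The padding column ensures that covering only some of the vertices is never cheaper per vertex than $\lambda/N$.

▶ **Lemma 2.** *Some set $Q\subseteq[h+1]\times[\sigma]$ with $|Q|\le\lambda+1$ covers every vertex with a small shift. Every finite set $Q\subseteq X$ covers at most a $|Q|/\lambda$ fraction of the vertices.*

**Proof.** Give each vertex $v$ a shift $\theta_v$ and take the union of the shifted patterns. In column $(u,v)$, it contains the rows $1+\theta_u$ and $2+\theta_v$. So the two columns of an edge $uv$ contain three cells if $|\theta_u-\theta_v|=1$, and four cells otherwise.

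For the first claim, use the shifts 0 and 1 on the two sides of a maximum cut. This gives $4|E|-\mathrm{mc}(G)$ cells in the edge columns and at most $6N+1$ cells in the padding column.

For the second claim, note that for any shifts, the edges with $|\theta_u-\theta_v|=1$ lie in the cut between even and odd shifts. So the union always has at least $4|E|-\mathrm{mc}(G)$ cells in the edge columns. Let $U$ be the set of vertices covered by $Q$. We may assume $U\ne\emptyset$, so $Q$ has at least $6N$ padding cells. Give each vertex of $U$ a shift that witnesses its covering, and give the other vertices the shift 0. Each of the other vertices contributes at most six cells to the edge columns. Hence
$$|Q|\ \ge\ 6N+4|E|-\mathrm{mc}(G)-6(N-|U|)\ =\ 6|U|+4|E|-\mathrm{mc}(G)\ \ge\ \frac{|U|}{N}\,\lambda.$$
◀

Next, we place a copy of the problem in every cell. For $Q\subseteq X^j$ with $j\ge1$ and $x\in X$, let $Q_x=\{y\in X^{j-1}:(x,y)\in Q\}$. We define recursively when $Q\subseteq X^j$ *covers* a word in $V^j$.

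- The set $X^0$ has one element, and $Q\subseteq X^0$ covers the empty word if $Q\ne\emptyset$.
- For $v\in V$ and $w\in V^{j-1}$, the set $Q$ covers $vw$ if there is a shift $\theta\in\mathbb Z$ such that $Q_{(i+\theta,a)}$ covers $w$ for all $(i,a)\in P_v$.

Different cells may use different shifts to cover $w$. If all shifts in the recursion can be chosen small, we say that $Q$ covers the word *with small shifts*.

▶ **Lemma 3.** *For every $j\ge0$, some set $Q\subseteq([h+1]\times[\sigma])^j$ with $|Q|\le(\lambda+1)^j$ covers every word in $V^j$ with small shifts. Every finite set $Q\subseteq X^j$ covers at most a $|Q|/\lambda^j$ fraction of $V^j$.*

**Proof.** For the first claim, take the $j$-th Cartesian power of the set from Lemma 2.

We prove the second claim by induction. It is clear for $j=0$. For $j\ge1$ and $w\in V^{j-1}$, let $Q^w=\{x\in X: Q_x\text{ covers }w\}$. This set is finite, since the empty set covers no word. By definition, $Q$ covers $vw$ if and only if $Q^w$ covers $v$. For uniformly random $v$ and $w$, Lemma 2 and the induction hypothesis give
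$$\Pr[Q\text{ covers }vw]\ \le\ \frac{\mathbb E\,|Q^w|}{\lambda}\ =\ \frac1\lambda\sum_{x\in X}\Pr[Q_x\text{ covers }w]\ \le\ \frac1\lambda\sum_{x\in X}\frac{|Q_x|}{\lambda^{j-1}}\ =\ \frac{|Q|}{\lambda^j}.$$
◀

## 3 From shift covers to curves

We describe a polygonal curve $c$ by its sequence of vertices, and $\mathbf{cplx}(c)$ is the length of this sequence. The Fréchet distance $\mathbf d_F(c,z)$ is the infimum of $\max_t\|c(t)-z(f(t))\|$ over all increasing homeomorphisms $f$ of the parameter interval $[0,1]$. The discrete Fréchet distance $\mathbf d_{dF}$ minimizes the largest distance over monotone couplings of the two vertex sequences, and $\mathbf d_F\le\mathbf d_{dF}$. We prove upper bounds for $\mathbf d_{dF}$ and lower bounds for $\mathbf d_F$, so all of them hold for both distances.

Our curves walk around an ordered tree, and their value records the depth. The levels of the tree alternate between rows and columns. Before and after the rows, we place a *ramp* of slowly growing or shrinking copies of an empty row. A ramp lets two curves slip against each other by one row at distance 1. Within a row there is no ramp, so the columns cannot slip.

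Fix a depth $p\ge1$ and set
$$H=40p+6,\qquad W=3\bigl(3\sigma(2H+h+2)\bigr)^p.$$
A *loop* is a sequence of nonnegative reals that starts and ends with 0. We concatenate loops by writing them next to each other, keeping repeated vertices. Scaling and translation act on every vertex. For loops $\gamma,\gamma_1,\dots,\gamma_\sigma$, we define the loops
$$\langle\gamma\rangle=(0,\ \gamma+20,\ 0),\qquad \mathrm{row}(\gamma_1,\dots,\gamma_\sigma)=\bigl\langle\,\langle\gamma_1\rangle\cdots\langle\gamma_\sigma\rangle\,\bigr\rangle.$$
The *leaves* are $F_0=(0,3,0)$ and, for $b\in\{1,2,3\}$,
$$F_b=(0,\ 3+b,\ 3-b,\ \dots,\ 3+b,\ 3-b,\ 0),$$
where the pair $3+b,\,3-b$ occurs $W$ times.

For $0\le j\le p$, we construct three kinds of loops of *level* $j$: a *center loop* $C_j(Q)$ for every $Q\subseteq([h+1]\times[\sigma])^j$, an *input loop* $Z_j(w)$ for every $w\in V^j$, and one *idle loop* $I_j$. At level 0, they are
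$$C_0(\emptyset)=F_0,\qquad I_0=F_1,\qquad C_0(X^0)=F_2,\qquad Z_0=F_3.$$
For $j\ge1$, we first define the empty row $B_j$, the idle row $D_j$ and the two ramps:
$$B_j=\mathrm{row}\bigl(C_{j-1}(\emptyset),\dots,C_{j-1}(\emptyset)\bigr),\qquad D_j=\mathrm{row}(I_{j-1},\dots,I_{j-1}),$$
$$\mathrm{Up}_j=\bigl(\tfrac1HB_j\bigr)\bigl(\tfrac2HB_j\bigr)\cdots\bigl(\tfrac HHB_j\bigr),\qquad \mathrm{Down}_j=\bigl(\tfrac HHB_j\bigr)\cdots\bigl(\tfrac2HB_j\bigr)\bigl(\tfrac1HB_j\bigr).$$
Then, for $v\in V$ and $w\in V^{j-1}$, we set
$$C_j(Q)=\mathrm{Up}_j\ R_1\cdots R_{h+1}\ \mathrm{Down}_j,\qquad Z_j(vw)=\mathrm{Up}_j\ D_j\ T_1\cdots T_h\ D_j\ \mathrm{Down}_j.$$
Here $R_i$ is the row whose $a$-th entry is $C_{j-1}(Q_{(i,a)})$. The $a$-th entry of the row $T_i$ is $Z_{j-1}(w)$ if $(i,a)\in P_v$, and $I_{j-1}$ otherwise. The idle loop $I_j$ is defined like $Z_j(vw)$, with every $T_i$ replaced by $D_j$.

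By induction, all loops and rows of level $j$ take values in $[0,40j+6]\subseteq[0,H]$. All coordinates are integer multiples of $H^{-p}$.

▶ **Lemma 4.** *We have $\mathbf{cplx}(Z_p(w))\le W^2$ for every $w$, and $\mathbf{cplx}(C_p(Q))\le3W|Q|$ for every $Q\neq\emptyset$.*

**Proof.** Let $s_j$ be the largest complexity of a loop of level $j$ when each leaf is counted as three vertices. A loop of level $j\ge1$ consists of at most $2H+h+2$ possibly scaled rows. Thus $s_0=3$ and
$$s_j\le(2H+h+2)\bigl(2+\sigma(2+s_{j-1})\bigr)\le3\sigma(2H+h+2)\,s_{j-1},$$
which gives $s_p\le W$. Each leaf other than a (scaled) $F_0$ adds fewer than $2W$ further vertices. An input loop has at most $W/3$ leaves, so its complexity is at most $W+2W^2/3\le W^2$. The loop $C_p(Q)$ has exactly $|Q|$ leaves $F_2$, and its other leaves are scaled copies of $F_0$. So its complexity is at most $W+2W|Q|\le3W|Q|$. ◀

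We now show that a cover yields a center of radius 1.

▶ **Lemma 5.** *Let $0\le j\le p$ and $Q\subseteq([h+1]\times[\sigma])^j$. Then $\mathbf d_{dF}(I_j,C_j(Q))\le1$. If $Q$ covers $w\in V^j$ with small shifts, then also $\mathbf d_{dF}(Z_j(w),C_j(Q))\le1$.*

**Proof.** Write $\gamma\approx\gamma'$ for $\mathbf d_{dF}(\gamma,\gamma')\le1$. This relation is preserved by concatenation and by $\langle\cdot\rangle$, and hence by forming rows. For $j=0$, the claims are $F_1\approx F_0$, $F_1\approx F_2$ and $F_3\approx F_2$. For the first, match the vertex 3 to all inner vertices of $F_1$. For the other two, match vertex by vertex.

Let $j\ge1$. By induction, $D_j\approx B_j$ and $D_j\approx R_i$ for every $i$. Since $B_j$ takes values in $[0,H]$, we also have $\frac{i+1}HB_j\approx\frac iHB_j$, and all vertices of $\frac1HB_j$ are within distance 1 of 0. We claim that
$$\mathrm{Up}_j\,D_j\approx\mathrm{Up}_j\qquad\text{and}\qquad D_j\,\mathrm{Down}_j\approx\mathrm{Down}_j.$$
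For the first relation, match $\frac1HB_j$ on the left to the first vertex on the right. Then match $\frac{i+1}HB_j$ to $\frac iHB_j$ for $1\le i<H$, and finally $D_j$ to $B_j$. The second relation is symmetric.

Now let $Q$ cover the word with small shifts, and let $\theta\in\{0,1\}$ be the outermost shift. Applying the induction hypothesis to each entry gives $T_i\approx R_{i+\theta}$ for all $i\in[h]$.

- If $\theta=0$, match $\mathrm{Up}_jD_j$ to $\mathrm{Up}_j$, each $T_i$ to $R_i$, the second $D_j$ to $R_{h+1}$, and $\mathrm{Down}_j$ to itself.
- If $\theta=1$, match $\mathrm{Up}_j$ to itself, the first $D_j$ to $R_1$, each $T_i$ to $R_{i+1}$, and $D_j\mathrm{Down}_j$ to $\mathrm{Down}_j$.

For $I_j$, the first of these matchings works for every $Q$. ◀

The converse must hold for arbitrary centers, which need not resemble the center loops.

▶ **Lemma 6.** *For every polygonal curve $c$ on the line, there is a set $Q\subseteq X^p$ with $|Q|\le\mathbf{cplx}(c)/W$ that covers every word $w\in V^p$ with $\mathbf d_F(c,Z_p(w))<3$.*

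**Proof.** We first read an ordered tree from $c$ alone. The root is the interval $[0,1]$ and has depth 0. For $1\le i\le2p$, a *node of depth $i$* is a connected component of $\{t:c(t)>20i-15\}$ on which $c$ exceeds $20i-5$ somewhere. There are finitely many nodes, and nodes of equal depth are disjoint. Every node of depth $i+1$ lies in a unique node of depth $i$, its parent. We number the children of each node $1,2,\dots$ from left to right.

To each node $\nu$ of depth $2(p-j)$ we assign a set $Q(\nu)\subseteq X^j$. For $j=0$, let $Q(\nu)=X^0$ if $\nu$ contains at least $W$ vertices of $c$, and $Q(\nu)=\emptyset$ otherwise. For $j\ge1$ and $(i,a)\in X$, let $Q(\nu)_{(i,a)}=Q(\nu')$, where $\nu'$ is the $a$-th child of the $i$-th child of $\nu$. If there is no such node, let $Q(\nu)_{(i,a)}=\emptyset$. Let $Q$ be the set assigned to the root. Its elements correspond to disjoint intervals with at least $W$ vertices each, so $|Q|\le\mathbf{cplx}(c)/W$.

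Now let $z=Z_p(w)$ with $\mathbf d_F(c,z)<3$. Reparametrize $z$ so that $|c(t)-z(t)|<3$ for all $t$. We say that a node $\nu$ of depth $i$ *holds* a loop $\gamma$ if $z$ traces $\gamma+20i$ on a closed interval $K\subseteq\nu$ that contains all children of $\nu$. The root holds $Z_p(w)$.

*Claim.* Let a node $\nu$ of depth $i<2p$ hold a concatenation of loops. Let $\langle\gamma\rangle$ be one of its factors, traced on the interval $J$. Then exactly one child of $\nu$ meets $J$. This child lies in $J$ and holds $\gamma$.

To prove the claim, subtract $20i$ from both curves. The nodes of depth $i+1$ are then the components of $\{c>5\}$ on which $c$ exceeds 15. At both ends of $J$ we have $z=0$ and hence $c<3$. So every component that meets $J$ lies in $J$.

Since $\gamma$ is nonnegative, $J'=\{t\in J:z(t)\ge10\}$ is an interval. It contains the interval $K'$ on which $z$ traces $\gamma+20$. We have $c>7$ on $J'$ and $c>17$ on $K'$, so $J'$ lies in a single child $\nu'$. On $J\setminus J'$ we have $c<13$, so no other child meets $J$. Finally, on every child of $\nu'$ we have $c>25$ and hence $z>22$. Within $J$, this happens only in $K'$. Thus $\nu'$ holds $\gamma$, which proves the claim.

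We now show by induction on $j$ that if a node $\nu$ of depth $2(p-j)$ holds $Z_j(w')$, then $Q(\nu)$ covers $w'$. Applied to the root, this proves the lemma.

For $j=0$, the node holds $F_3$. Inside $\nu$, the curve $z$ therefore rises from $40p$ to $40p+6$ and returns $W$ times. The curve $c$ is below $40p+3$ at both ends of each such excursion and above $40p+3$ at its peak. So $c$ has a vertex in the interior of each excursion, and $Q(\nu)\ne\emptyset$.

For $j\ge1$, write $w'=vw''$. The rows $T_1,\dots,T_h$ are consecutive factors of $Z_j(w')$. By the claim, they correspond to consecutive children of $\nu$, say those numbered $\theta+1,\dots,\theta+h$. If $T_i=\mathrm{row}(\gamma_1,\dots,\gamma_\sigma)$, then child $\theta+i$ holds $\langle\gamma_1\rangle\cdots\langle\gamma_\sigma\rangle$. By the claim again, this node has exactly $\sigma$ children, and the $a$-th one holds $\gamma_a$. For $(i,a)\in P_v$, we have $\gamma_a=Z_{j-1}(w'')$, so $Q(\nu)_{(i+\theta,a)}$ covers $w''$ by induction. Hence $Q(\nu)$ covers $vw''$. ◀

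## 4 Static L-budget clustering

A *clustering* is a finite set of center curves. Its complexity is their total number of vertices, and its radius is the largest distance from an input curve to its nearest center. We regard the line as the first axis of $\mathbb R^d$ and allow centers anywhere in $\mathbb R^d$. The previous two sections combine as follows.

▶ **Lemma 7.** *Let $\mathcal Z=\{Z_p(w):w\in V^p\}$. For both Fréchet distances, $\mathcal Z$ has a clustering of radius at most 1 with a single center of complexity at most $3W(\lambda+1)^p$. Every clustering of $\mathcal Z$ of radius less than 3 has complexity at least $W\lambda^p$.*

**Proof.** The first claim follows from Lemmas 3, 4 and 5. For the second, project all centers orthogonally to the line. This increases neither their complexity nor their distance to an input curve. Apply Lemma 6 to each center. Together, the resulting sets cover all of $V^p$, so by Lemma 3 their sizes sum to at least $\lambda^p$. ◀

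Let $r^*$ be the smallest radius of a clustering of complexity at most $L$. For a constant $\alpha$ and a function $\beta=\beta(L)$, an *$(\alpha,\beta)$-approximation* returns a clustering of radius at most $\alpha r^*$ and complexity at most $\beta L$. We require it to be deterministic and to run on a Turing machine, with rational coordinates, in time polynomial in $L$ and the input size. We write QP for $\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$ and SUBEXP for $\bigcap_{\delta>0}\mathrm{DTIME}(2^{n^\delta})$.

▶ **Theorem 8.** *Consider L-budget clustering of curves of complexity at most $L$ in $\mathbb R^d$, for any fixed $d\ge1$, under the continuous or the discrete Fréchet distance. There is no $(\alpha,\beta)$-approximation with $\alpha<3$ in any of the following cases.*

1. *$\beta$ is any constant, and P ≠ NP.*
2. *$\beta=2^{(\log L)^{1-\delta}}$ for any constant $\delta\in(0,1)$, and NP ⊄ QP.*
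3. *$\beta=L^{\kappa/\log\log L}$ for a sufficiently small constant $\kappa>0$, and NP ⊄ SUBEXP.*

**Proof.** Take an instance $(G,t)$ of Lemma 1. We may assume that $N$ is large. Let $\mu=6N+4|E|-t+1\le13N$ and $g=1+\eta/26$. If $\mathrm{mc}(G)\ge t$, then $\lambda+1\le\mu$. If $\mathrm{mc}(G)\le t-\eta N$, then $\lambda\ge\mu-1+\eta N\ge g\mu$.

For a depth $p\le N$ chosen below, the input consists of $W^2$ copies of $\mathcal Z$, translated by $0,6,12,\dots$. The budget is
$$L=W^2\cdot3W\mu^p.$$
By Lemma 4, every input curve has complexity at most $L$. For large $N$ we have $W\le N^{3p}$ and $N^p\le L\le N^{11p}$. The instance can be built in time $N^{O(p)}$.

If $\mathrm{mc}(G)\ge t$, then Lemma 7 gives $r^*\le1$. Suppose instead that $\mathrm{mc}(G)\le t-\eta N$. Curves from different copies start at distance at least 6, so no center is at distance less than 3 from curves of two copies. By Lemma 7, every clustering of radius less than 3 then has complexity at least
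$$W^2\cdot W\lambda^p\ \ge\ \frac{g^p}{3}\,L.$$

Hence, if $\beta(L)<g^p/3$, an $(\alpha,\beta)$-approximation returns a radius of at most $\alpha$ in the first case and at least 3 in the second. We can tell these outcomes apart in polynomial time by deciding Fréchet distances [1] for a fixed rational threshold in $[\alpha,3)$. This solves the problem of Lemma 1 in time $N^{O(p)}$. It remains to choose $p$ such that $\beta(L)<g^p/3$.

In case 1, a sufficiently large constant $p$ works, and the runtime is polynomial.

In case 2, take $p=\lceil(\log N)^{1/\delta}\rceil$. Then $\log L\le11p^{1+\delta}$, so $\log\beta(L)=O(p^{1-\delta^2})=o(p)$. The runtime is quasi-polynomial.

In case 3, suppose that such an approximation exists for every $\kappa>0$. Given $\delta\in(0,1)$, take $p=\lceil N^\delta\rceil$ and $\kappa=\delta\log g/22$. Since $\log\log L\ge\log p\ge\delta\log N$, we get
$$\log\beta(L)\le\frac{11\kappa p\log N}{\delta\log N}=\frac p2\log g.$$
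So $\beta(L)<g^p/3$ for large $N$. The runtime is $2^{O(N^\delta\log N)}$. As $\delta$ was arbitrary, NP ⊆ SUBEXP. ◀

The copies only serve to make the input curves shorter than the budget. Without them, a single center attains the radius 1.

▶ **Corollary 9.** *In each case of Theorem 8, and for both Fréchet distances, no polynomial-time algorithm achieves the following for a constant $\alpha<3$. Given $\ell$ and curves of arbitrary complexity on the line, it returns any number of centers, of total complexity at most $\beta(\ell)\,\ell$, whose radius is at most $\alpha$ times the optimal $(1,\ell)$-center radius.*

**Proof.** Repeat the proof of Theorem 8 with one copy of $\mathcal Z$ and with $\ell=3W\mu^p$ in place of $L$. We still have $N^p\le\ell\le N^{11p}$. ◀

Thus the factor 3 of Buchin et al. [5] is optimal already on the line, unless P = NP. We close this section with two simpler facts that delimit Theorem 8. Together, they show that 2 is the best factor that any polynomial budget can buy, unless P = NP.

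▶ **Remark 10.** A clustering of complexity at most $L$ has at most $L$ centers. So the algorithm of Gonzalez [10] with $k=L$ selects at most $L$ input curves that give radius at most $2r^*$. If the input curves have complexity at most $L$, this is a $(2,L)$-approximation.

The second fact is the standard reduction from coloring, applied to a power of the graph.

▶ **Proposition 11.** *In the setting of Theorem 8, there is no $(\alpha,L^{C-1})$-approximation for any constants $\alpha<2$ and $C\ge1$, unless P = NP.*

**Proof.** We may assume that $C$ is an integer, and we set $q=2C+2$. By Feige and Kilian [9] and Zuckerman [14], it is NP-hard to distinguish $N$-vertex graphs of chromatic number at most $N^{1/q}$ from those of independence number at most $N^{1/q}$.

Encode a vertex $v$ by the vector in $\mathbb R^V$ that is 4 at $v$, 0 at the neighbors of $v$, and 2 elsewhere. Encode an independent set by the vector that is 3 on the set and 1 elsewhere. If $v$ lies in the set, the two vectors differ by 1 in each coordinate. Encode a $q$-tuple by concatenating its vectors, and turn the result $y\in[0,4]^{qN}$ into the curve
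$$(0,\ 10+y_1,\ 10-y_1,\ 20+y_2,\ 20-y_2,\ \dots,\ 10(qN+1)).$$
The input consists of the curves of all $N^q$ tuples of vertices, and $L=N(2qN+2)$. In the first case, the at most $N$ tuples of color classes give a clustering of radius at most 1 and complexity at most $L$.

For the second case, observe that a curve with $y_i=4$ visits $10i+4$ and later $10i-4$. A curve with $y_i=0$ never drops below $10i$ after exceeding it. Two such curves have distance at least 4. So the tuples in a cluster of radius less than 2 lie in a product of $q$ independent sets, and there are at most $N$ of them. Hence at least $N^{q-1}$ centers are needed, which exceeds $L^C$ for large $N$. ◀

## 5 Dynamic L-budget clustering

In the dynamic setting of [3], curves of complexity at most $L$ arrive one at a time, and a clustering of all curves seen so far must be maintained. Our lower bound applies to it regardless of the available space.

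▶ **Corollary 12.** *Let $\alpha<3$ and let $\beta$ be as in one of the cases of Theorem 8, under the assumption of that case. No deterministic algorithm maintains a clustering of radius at most $\alpha r^*$ and complexity at most $\beta L$ under insertions, in total time polynomial in $L$ and the input size. This holds already for curves of complexity at most $L$ on the line.*

**Proof.** Inserting the curves of a static instance in any order and returning the last clustering would give an $(\alpha,\beta)$-approximation. ◀

For $\varepsilon<1$, this rules out a polynomial-time algorithm with factor $2+\varepsilon$ and augmentation $1+\varepsilon$, as stated after Theorem 16 of [3], unless P = NP. The technique of [13] reaches $2+\varepsilon$ by using input objects as centers. Under a budget, an input curve may be too expensive to serve as a center, and simplifying it adds to the radius. The corollary does not affect the results of [3] on dynamic $(k,\ell)$-clustering, where the input curves have complexity $\ell$ and are valid centers themselves.

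## 6 Conclusion

We have shown that, unless P = NP, 3 is the approximation threshold of L-budget clustering on the line and in the plane, and that no constant resource augmentation lowers it. If NP ⊄ SUBEXP and the input curves have complexity at most $L$, then every factor in $[2,3)$ requires more than $L^{1+\kappa/\log\log L}$ vertices, while $L^2$ vertices suffice.

The exact budget for this range remains open. Each level of our construction multiplies the gap by a constant and the size by a polynomial, so a lower bound of $L^{1+\Omega(1)}$ needs a stronger starting point than Lemma 2. It would also be interesting to know whether some factor below 3 can be achieved with $L^{2-\Omega(1)}$ vertices.
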